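\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=27truemm,right=27truemm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Lower Bounds for Deterministic Numbering Algorithms for TTP-2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TTP-2 asks for a double round-robin tournament of $n$ teams with minimum total traveling distance in which no team has three home games or three away games in a row.
For $n\equiv2\pmod 4$, Kanaya and Takazawa (2023) gave a deterministic $(1+9/n)$-approximation algorithm whose output depends only on a minimum weight perfect matching and on the row sums of the distance matrix.
We prove that no deterministic algorithm using only this information has approximation ratio $1+c/n$ for a constant $c<9/5$, whatever tournament it constructs.
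If almost all pairs of super-teams meet in normal super-games, as in their tournament, then every $c<3$ is impossible.
The main step is to show that the optimum can exceed the independent lower bound by a factor of $1+9/(10n)-O(1/n^2)$.
For $n\equiv 2\pmod 8$ with $n\ge18$, we also show that their algorithm has ratio at most $1+8/n$, and that the constant $8$ is best possible.
\end{abstract}

\section{Introduction}
In the \textit{traveling tournament problem} (\textit{TTP}) of Easton \textit{et al.}\ \cite{Easton}, we are given an even number $n\ge4$ of teams $1,\ldots,n$ and the distances $d_{i,j}$ between their home venues.
The distances are nonnegative and symmetric, satisfy the triangle inequality, and have $d_{i,i}=0$.
Every team must play exactly once at the venue of every other team.
In \textit{TTP-2}, the tournament is subject to the following constraints.
\begin{itemize}
\item \textit{Fixed-game-time}: There are $T=2n-2$ days, and every team has one game on each of them.
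\item \textit{No-repeat}: Two teams never meet on two consecutive days.
\item \textit{Bounded-by-2}: No team is at home on three consecutive days, or away on three consecutive days.
\end{itemize}
A team starts at home, moves directly from each game to the next, and finally goes home.
The \emph{cost} of a tournament is the total traveling distance, and $\OPT$ denotes the minimum cost.

A series of papers has reduced the constant $c$ in the approximation ratio $1+c/n$ for TTP-2; see also the survey \cite{Survey}.
For $n\equiv0\pmod4$, it went from $16$ \cite{TW} to $4$ \cite{XK} and $3$ \cite{ZX1}.
For $n\equiv2\pmod4$, it went from $24$ \cite{Imahori} to $12$ \cite{ZX2} and $5$ \cite{ZX3}.
These algorithms regard each edge of a minimum weight perfect matching $M$ as a \emph{super-team}, and insert the super-teams into a prepared tournament by choosing a numbering.
Their cost is compared with the \emph{independent lower bound} $\LB$ of Campbell and Chen \cite{CC}.

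Zhao and Xiao \cite{ZX3} obtain $c=5$ from a random numbering, which takes $O(n^4)$ time to derandomize.
Kanaya and Takazawa \cite{KT} use the same tournament with a much simpler numbering, based on an idea of Imahori \cite{Imahori}.
They single out the two super-teams with the smallest row sums in the distance matrix, and number the rest arbitrarily.
This gives $c=9$ deterministically in $O(n^3)$ time.
They ask whether a finer analysis gives a better ratio.

Much less is known about the limits of this approach.
Thielen and Westphal \cite{TW} proved that $\LB$ cannot be attained when $M$ is unique.
Zhao and Xiao \cite{ZX1,ZX3} showed that their own analysis is tight on the \emph{twin instance}, in which the edges of $M$ have length $0$ and all other edges have length $1$.
That calculation concerns their particular tournaments.
We know of no earlier bound of order $1/n$ that applies to all tournaments.

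In this paper, we prove such bounds.
A \emph{row-sum algorithm} is a deterministic algorithm whose output depends only on $M$, the lengths of the edges of $M$, and the row sums $D(i)=\sum_j d_{i,j}$.
It may output any feasible tournament, and its running time is unrestricted.
A family of tournaments is \emph{of super-game type} if all but $o(n^2)$ pairs of super-teams meet in a normal super-game (see Section \ref{sec:lb}).
The tournaments in \cite{Imahori,KT,ZX3} are of this type.
Our results are as follows.
\begin{itemize}
\item On the twin instance, every tournament costs at least $(1+9/(10n)-O(1/n^2))\LB$ (Theorem \ref{thm:gap}).
Thus no comparison with $\LB$ can prove $c<9/10$ for any algorithm.
For tournaments of super-game type, $9/10$ becomes $3/2-o(1)$.
\item No row-sum algorithm achieves $c<9/5$, and none whose outputs are of super-game type achieves $c<3$ (Theorem \ref{thm:rowsum}).
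These bounds are relative to $\OPT$, and are witnessed by infinitely many $n\equiv2\pmod4$.
\item For $n\equiv2\pmod8$ with $n\ge18$, the algorithm of \cite{KT} achieves $c=8$, and no smaller constant (Theorem \ref{thm:kt}).
This result uses the list of extra travelings in \cite{KT}, which is given for this residue class.
\end{itemize}

The first two results come from a local analysis of the home-away patterns of one super-team.
It is classical that two teams cannot have the same pattern \cite{Werra}.
We extend this observation to a condition under which two super-teams cannot visit each other without extra traveling.
It follows that almost every super-team with little extra traveling must spend a certain part of the first two and last two days at home.
Since exactly half of the teams are at home on each day, this bounds the average extra traveling from below.

\section{Preliminaries}
\subsection{Lower Bound and Extra Travelings}\label{sec:lb}
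Let $m=n/2$ and $\Delta=\sum_i D(i)$.
For a multiset $F$ of edges, let $d(F)$ be its total length.
The independent lower bound \cite{CC} is
\[
\LB=\Delta+n\cdot d(M)\le\OPT .
\]

Fix a feasible tournament.
The \emph{pattern} of a team is the word of length $T$ whose letters $H$ and $A$ record its home and away games.
A \emph{run} is a maximal interval of equal letters, and a \emph{trip} is a run of $A$'s.
A run of length one is a \emph{single}.
A single is \emph{inner} if it is on neither day $1$ nor day $T$.
The two members of a super-team are \emph{partners}, and the two games between them are \emph{partner games}.
Two super-teams meet in a \emph{normal super-game} if the eight games between them are played on four consecutive days, both members of one having the letters $AAHH$ and both members of the other $HHAA$.

A trip of a team $x$ uses one edge between $x$ and each visited team, and exactly one more edge, which we call its \emph{second edge}.
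This is the edge between the two visited teams, or the way back if the trip is a single.
Let $X$ be the multiset of all second edges that are not in $M$.
Each team uses each edge of $M$ at most once as a second edge, so
\begin{align}
\Delta+d(X)\le \text{cost}\le \LB+d(X). \label{eq:cost}
\end{align}
We also regard $X$ as a loopless multigraph on the super-teams.

Let $u=\{a,b\}$ be a super-team.
If a team outside $u$ visits $a$ and $b$, in either order, on days $t$ and $t+1$, then these two home games form a \emph{domino}, and we say that $u$ \emph{hosts on $t$}.
If its two visits are not consecutive, the visitor and the two home games are \emph{broken}.
Let $B(u)$ be the number of broken visitors of $u$.
Each member has exactly $B(u)$ broken home games.

An away game of $x\in u$ against a team outside $u$ is \emph{lone} if its trip contains no other game against a team outside $u$.
Since $n-2$ is even, the number of lone games of $x$ is even, say $2L(x)$.
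The \emph{defects} of $u$ are the broken home games and the lone away games of its members.
Their number is $2c(u)$, where
\[
c(u)=B(u)+L(a)+L(b).
\]
An edge of $X$ comes either from a trip consisting of two broken visits, or from a trip with a lone game, which is a broken game for the host.
In both cases its two ends correspond to two defects, and every defect occurs exactly once in this way.
Hence
\begin{align}
\deg_X(u)=2c(u),\qquad |X|=\sum_u c(u). \label{eq:deg}
\end{align}

\subsection{Construction of a Tournament for Clustered Instances}
To obtain bounds relative to $\OPT$, we need instances whose optimum is very close to $\LB$.
The following construction applies the circle method to blocks of six teams.

\begin{lemma}\label{lem:cluster}
Let $n=6K$ with $K\ge3$ odd.
Suppose that the teams are located at $k$ sites, that the number of teams at each site is a multiple of six, and that all distances are at most $\lambda$.
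Then $\OPT\le\Delta+96(k-1)\lambda$.
\end{lemma}

\begin{proof}
Divide each site into blocks of six teams.
List the blocks site by site, and name them $0,K-1,1,K-2,2,\ldots$ in this order.
The teams of block $i\in\mathbb Z_K$ are $(i,p)$ with $p\in\mathbb Z_6$.

The first stage has rounds $r=0,\ldots,K-1$ of ten days each.
In round $r$, block $i$ meets block $j=r-i$.
If $j=i$, the block plays the five days
\[
14,30,52\ \mid\ 01,23,45\ \mid\ 12,40,53\ \mid\ 31,24,50\ \mid\ 15,02,43,
\]
where the home team is written first, and then repeats them with the venues exchanged.
If $j\ne i$, exactly one of $(j-i)\bmod K$ and $(i-j)\bmod K$ is odd.
Suppose that it is the former, and call $i$ the guest.
Team $(i,p)$ follows one of the two rows below, where $A_f$ and $H_f$ denote an away game and a home game against $(j,p+f)$:
\[
\begin{array}{ll}
\text{ordinary:}& A_0\,A_1\,H_2\,H_0\,A_2\,A_3\,H_4\,H_5\,A_4\,A_5,\\
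\text{special:}& A_0\,H_2\,A_1\,A_2\,H_0\,H_5\,A_4\,A_3\,H_4\,A_5.
\end{array}
\]
The special row is used if $j=i\pm1$ or $r=K-1$.

After this stage, team $(i,p)$ still has to visit $(i+e,p-1)$ and $(i+e,p-3)$ for $e=K-1,K-3,\ldots,2$.
The second stage has a round of four days for each $e$, in this order.
Teams with even $p$ make the two visits, in the stated order, on days $1$ and $2$ of the round, or on days $1$ and $3$ if $e=K-1$.
Teams with odd $p$ make them on the other two days.
In total there are $10K+2(K-1)=2n-2$ days.

No-repeat holds because consecutive subscripts in each row differ, a block meets different blocks in different rounds of the first stage, two teams meet at most once in the second stage, and both rows end with a subscript other than $1$ and $3$.
Bounded-by-2 holds inside each round by inspection.
In consecutive meetings with other blocks, a block is the guest every other time, so its letters change between the rounds.
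The letters also change between rounds of the second stage.
At every other junction, the last two letters before it differ and the first two letters after it differ.
Thus the tournament is feasible.

Sending all teams home after each round does not decrease the cost.
Then every trip visits only one block, and only singles have second edges of positive length.
Each team has two away singles in a special meeting and two in the round $e=K-1$, and it has no other away singles outside its own block.
Writing $d(i,j)$ for the distance between blocks, the cost is at most
\[
\Delta+36\sum_{i\in\mathbb Z_K}d(i,i+1)+24\sum_{0\le i<(K-1)/2}d(i,K-1-i).
\]
Each of the $k-1$ boundaries between sites in our list separates two pairs $\{i,i+1\}$ and at most one pair $\{i,K-1-i\}$.
The bound follows.
\end{proof}

\section{Our Lower Bounds}
In Sections \ref{sec:count} and \ref{sec:few}, we fix a feasible tournament and a super-team $u=\{a,b\}$, and write $B=B(u)$.
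All congruences between days or phases are modulo $4$.
Note that $T\equiv2$, and that reversing the order of the days preserves feasibility and $c(u)$.

\subsection{Counting the Defects}\label{sec:count}
Suppose that $x\in u$ plays at its partner $y$ on day $\tau$, and let $\tau'=\tau\pm1$ be a day of the tournament.
By no-repeat, there is no partner game on $\tau'$.
Exactly one of the following holds:
\begin{enumerate}[(i)]
\item $x$ is away on $\tau'$, and this game is lone;
\item $x$ has a broken home game on $\tau'$;
\item the game of $x$ on $\tau'$ is a home game in a domino, and $y$ has an inner away single on $\tau'$, which is lone.
\end{enumerate}
Indeed, if (i) and (ii) fail, then the game of $x$ lies in a domino whose other game cannot be on $\tau$.
Hence $y$ is at home on both $\tau$ and $2\tau'-\tau$, and must be away between them.

We say that the defect named in (i), (ii) or (iii) is \emph{attached} to $(\tau,\tau')$.
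If both partner games are adjacent to the same day $\tau'$, then (iii) is impossible on that day, and the two attached defects belong to different teams.
Therefore $u$ has exactly $4-\beta$ attached defects, where $\beta$ is the number of its partner games on days $1$ and $T$.

Two consecutive days form a \emph{regular pair} if both members are at home on both days, or both are away on both days.
An \emph{irregular interval} is a maximal interval of days that belong to no regular pair.
Let $\iota$ be the number of irregular intervals.
Partner games lie in irregular intervals, so $\iota\ge1$.

\begin{lemma}\label{lem:local}
We have $c(u)\ge 2+\iota-\beta$.
\end{lemma}

\begin{proof}
Suppose that the members $x,y$ have the same letter on day $t$, and that $x$ has a single there.
If the letter is $A$, the game of $x$ is lone.
It is not attached, since it is a single and $y$ is away.
If the letter is $H$, then $x$ is at home on no adjacent day, so the game of $y$ is broken and not attached.
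Thus each single on such a day gives its own unattached defect.

Let $t$ be the first day of an irregular interval.
Both members start a run on $t$.
If their letters agree, which is always the case for $t>1$, then one of the two runs is a single, and day $t$ has an unattached defect.
Suppose instead that $t=1$, that $x$ is at home and $y$ is away, and that they do not play each other.
If $y$ is away on day $2$, the game of $x$ is broken and not attached.
Otherwise $y$ has a single that is not inner, and its game is lone and not attached.

The same argument applies to the last day of the interval.
If the interval has only one day, it is adjacent to a regular pair, so both members have singles with the same letter and there are two unattached defects.
Hence $u$ has at least $2\iota-\beta$ unattached defects, and $2c(u)\ge(4-\beta)+(2\iota-\beta)$.
\end{proof}

\subsection{Analyzing the Super-Teams with Few Defects}\label{sec:few}
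Let $s_A(x)$ and $s_H(x)$ be the numbers of away singles and home singles of a team $x$.
It has $(n-1+s_A(x))/2$ away runs and $(n-1+s_H(x))/2$ home runs.
Thus $s_A(x)$ and $s_H(x)$ are odd, and
\begin{align}
s_H(x)-s_A(x)=\begin{cases}
2&\text{if the pattern starts and ends with $H$,}\\
-2&\text{if it starts and ends with $A$,}\\
0&\text{otherwise.}
\end{cases}\label{eq:singles}
\end{align}
By the definition of lone games,
\begin{align}
2L(x)=\begin{cases}
s_A(x)-1&\text{if the away partner game of $x$ is a single,}\\
s_A(x)+1&\text{otherwise.}
\end{cases}\label{eq:lone}
\end{align}

For $1\le t<T$, define the \emph{phase} of $x$ on day $t$ to be $t$, $t-1$, $t-2$ or $t-3$ modulo $4$, according as its letters on days $t,t+1$ are $AA$, $AH$, $HH$ or $HA$.
We use \eqref{eq:singles}, \eqref{eq:lone} and the following immediate facts without further mention.
\begin{itemize}
\item The phase decreases by one on the day of an inner single, and otherwise does not change.
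\item The day of an inner away single is congruent to the phase on the preceding day.
\item The initial phase is $1$, $0$, $3$ or $2$ according as the pattern starts with $AA$, $AH$, $HH$ or $HA$.
\end{itemize}
A day $t<T$ is \emph{free} if $u$ has no partner game on $t$ or $t+1$.
A member \emph{leaves on $t$} if $t$ is free and its phase on $t$ is congruent to $t$.
This means that it visits two teams outside $u$ on days $t$ and $t+1$.
A domino needs a home game of each member, so
\begin{align}
\text{if $u$ hosts on $t$, then $t$ is free and neither member has phase $t\bmod 4$ on $t$.}\label{eq:host}
\end{align}

We call $u$ \emph{one-sided} if there are a member $x$ and a real number $\theta$ with the following property.
Among the pairs of days $t\equiv t'$ such that $x$ leaves on $t$ and $u$ hosts on $t'$, either all satisfy $t<\theta<t'$, or all satisfy $t'<\theta<t$.
This notion is invariant under reversing the order of the days.

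\begin{lemma}\label{lem:onesided}
At most $2560$ super-teams $u$ are one-sided and have $c(u)\le2$.
\end{lemma}

\begin{proof}
For each such $u$, fix $x_u$ and $\theta_u$.
Classify $u$ by the set of residues on which $x_u$ leaves, the set of residues on which $u$ hosts, and the alternative that holds.
There are at most $512$ classes.

Let $u$ and $v$ be in the same class, say with the first alternative.
Suppose that $x_u$ visits $v$ in a domino on days $t,t+1$.
Then the residue of $t$ lies in both sets, so $\theta_v<t<\theta_u$.
By symmetry, $x_v$ cannot also visit $u$ in a domino.
Hence one of any two super-teams in a class has a broken visitor from the other.
A class of size $z$ therefore satisfies $\binom z2\le2z$, that is, $z\le5$.
\end{proof}

By \eqref{eq:host}, each of the following conditions makes $u$ one-sided.
\begin{itemize}
\item[(O1)] The phase of some member is constant on the free days.
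\item[(O2)] On the free days, the phase of some member changes just once, from $q$ to $q'$, and for one of these two residues, $u$ hosts on no day of that residue.
\end{itemize}

Let $h_t(u)$ be the number of members of $u$ at home on day $t$, and define
\[
\eta(u)=h_1(u)+2h_2(u)+2h_{T-1}(u)+h_T(u).
\]
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:main}
If $c(u)\ge3$ or $u$ is not one-sided, then $5c(u)+\eta(u)\ge15$.
\end{lemma}

\begin{proof}
We may assume that $c(u)\le2$ and that $u$ is not one-sided.
Lemma \ref{lem:local} gives $c(u)\ge3-\beta\ge1$.

First let $c(u)=1$.
Then $\beta=2$, and the only defects are the attached ones on days $2$ and $T-1$.
Let $a$ be away on day $1$, so that $b$ is away on day $T$.
If $B=0$, both defects belong to the same team, and by symmetry we may assume that it is $a$.
Then the only singles of $a$ are on days $T-1$ and $T$, and (O1) holds.
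Hence $B=1$, both defects are of type (ii), and $s_A(b)=s_H(b)=1$.
If $b$ were away on day $2$, it would have no inner single, and (O1) would hold.
Thus $h_2(u)=2$, and symmetrically $h_{T-1}(u)=2$.
This gives $\eta(u)=10$.

Now let $c(u)=2$, and suppose for a contradiction that $\eta(u)\le4$.
Since $\beta\ge1$, we may assume that $b$ plays at $a$ on day $T$.
Then
\begin{align}
h_1(u)+2h_2(u)+2h_{T-1}(u)\le3. \label{eq:eta}
\end{align}
Let $\tau$ be the day on which $a$ plays at $b$.
If this game is an inner single of $a$, then each of the days $\tau\pm1$ is of type (ii) or (iii), and at most $B$ of them are of type (ii).
If both are of type (iii), then $b$ has inner singles on days $\tau-1,\tau,\tau+1$, which we call a \emph{triple}.
The phase of $b$ is $\tau-1$ just before a triple and $\tau$ just after it.
We distinguish four categories.

\paragraph{Category (I): $b$ is at home on day $T-1$.}
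By \eqref{eq:eta}, $a$ is away on day $T-1$, and both members are away on day $2$.
In particular, a home game on day $1$ is broken unless $\tau=1$.
If $s_A(b)=1$, then the only singles of $b$ are on days $1$ and $T$, and (O1) holds.
The defect attached to $(T,T-1)$ shows that $B+L(a)\ge1$.
Hence $s_A(b)=3$ and $B+L(a)=1$.

\emph{Suppose that $B=1$ and $L(a)=0$.}
The broken game of $b$ is on day $T-1$.
The game of $a$ on $\tau$ is a single, so $\tau\ge3$.
Hence $b$ starts with $AA$ and has three inner singles, and its phases are $1,0,3,2$ in this order.
\begin{itemize}
\item Let $a$ be at home on day $1$.
This is its broken game, so $b$ has a triple.
Thus $\tau\equiv2$, and the phase of $b$ on the free days is first $1$ and then $2$.
The phases of $a$ are $2,1,0$, so $\tau$ is its first inner single.
On every free day some member has phase $2$, and (O2) holds for $b$.
\item Let $a$ be away on day $1$.
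Then $\tau\equiv1$ is its only inner single, and its phases are $1,0$.
Team $b$ has an inner away single on $\tau-1$ or $\tau+1$.
Its phases exclude $\tau+1\equiv2$, so $\tau-1\equiv0$ is its second inner single.
On a free day $t<\tau$, both members have phase $1$ or $0$.
If $t\equiv0$, both are then away on day $t+1$.
Together with \eqref{eq:host}, this shows that $u$ hosts on no day congruent to $0$, and (O2) holds for $a$.
\end{itemize}

\emph{Suppose that $B=0$ and $L(a)=1$.}
Then $a$ starts with $AA$ and has singles on days $T-1$ and $T$.
If $s_A(a)=1$, it has no others, and (O1) holds.
Hence $s_A(a)=3$, and its game on $\tau$ is a single.
It follows that $\tau\ge3$, that $b$ starts with $AA$, and that the three inner singles of $b$ form a triple.
Thus $\tau\equiv2$, and the phase of $b$ on the free days is first $1$ and then $2$.
The phases of $a$ are $1,0,3,2,1,0$, so $\tau$ is its fourth inner single and $T-1$ is its fifth.
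On every free day some member has phase $1$, and (O2) holds for $b$.

\medskip
In the remaining categories $b$ is away on day $T-1$.
Then $2L(b)=s_A(b)+1$, so $s_A(b)\in\{1,3\}$.

\paragraph{Category (II): $b$ is away on day $T-1$, and $s_A(b)=3$.}
Here $B=L(a)=0$, and the only away single of $a$ is on $\tau$.
If $\tau=1$, then $a$ is at home on day $2$, and hence away on day $T-1$ by \eqref{eq:eta}.
It has no inner single, and (O1) holds.
Thus $\tau>1$, and $b$ has a triple.

If $b$ were at home on day $1$, then $a$ would be at home on day $2$ because $B=0$, and therefore also on day $1$.
This contradicts \eqref{eq:eta}.
So $b$ starts and ends with $A$, and its only single outside the triple is an away single, say on day $\sigma$.
\begin{itemize}
\item Let $a$ be at home on day $1$.
Then $b$ is at home on day $2$, so $\sigma=1$ and $\tau\equiv1$.
The phase of $b$ on the free days is first $0$ and then $1$.
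By \eqref{eq:eta}, $a$ starts with $HA$ and ends with $AH$.
Its phases are $2,1,0$, and $\tau$ is its last inner single.
On every free day some member has phase $0$, and (O2) holds for $b$.
\item Let $a$ be away on day $1$.
It starts with $AA$ and has at most two inner singles, so $\tau\equiv1$ or $\tau\equiv0$.
The phase of $b$ just before the triple is $0$ if $\sigma<\tau$, and $1$ if $\sigma>\tau$.
Hence $\tau\equiv1$ and $\sigma<\tau$.
On the free days, $a$ has phase $1$ before $\tau$ and $b$ has phase $1$ after $\tau$, so $u$ hosts on no day congruent to $1$.
Every other day on which $b$ leaves is congruent to $0$ and precedes $\tau$.
On the free days before $\tau$, both phases are $1$ or $0$, so, as in Category (I), $u$ hosts on no such day congruent to $0$.
Thus $u$ is one-sided, with $x=b$ and $\theta=\tau$.
\end{itemize}

If $s_A(b)=1$, then $b$ starts with $H$, and we have $s_H(b)=1$ and $B+L(a)=1$.
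In the last two categories, let $\sigma$ be the day of the away single of $b$.
Note that $b$ has no triple.

\paragraph{Category (III): $b$ is away on day $T-1$, $s_A(b)=1$, and $b$ starts with $HA$.}
The only inner single of $b$ is on $\sigma\equiv2$, and its phases are $2,1$.
Since (O2) fails, $u$ hosts on some day $t\equiv1$, and $t<\sigma$ by \eqref{eq:host}.
This domino consists of the game of $b$ on $t$ and the game of $a$ on $t+1$.
\begin{itemize}
\item Let $a$ start with $H$.
This game is broken, so $B=1$ and $L(a)=0$.
Since $\tau\ge3$, team $b$ has a triple, which is impossible.
\item Let $a$ start with $AH$.
By \eqref{eq:eta} it also ends with $AH$.
Since (O1) fails, $s_A(a)\ge3$.
Thus $B=0$, and the game of $a$ on $\tau$ is a single.
There is no triple, so $\tau=1$, and (iii) gives $\sigma=2$.
Then $t=1$, which is not free.
\item Let $a$ start with $AA$.
If $\tau=1$, then $L(a)=1$ and $B=0$.
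If $\tau>1$, the first game of $b$ is broken, so $B=1$ and $L(a)=0$.
In both cases $a$ has exactly one away single, say on day $\sigma'$, and at most two inner singles.
Its phases are $1,0$ and possibly $3$.
By \eqref{eq:host}, its phase is $0$ or $3$ from day $t$ onward, so $a$ is at home on day $\sigma$.

We claim that $\sigma'=\sigma\pm1$.
If $\tau>1$, then $\sigma'=\tau$, and one of the days $\tau\pm1$ is of type (iii).
If $\tau=1$, then $t\ge5$, and both games of $b$ on days $\sigma\pm1$ lie in dominoes.
At most one of these uses the game of $a$ on $\sigma$.
Hence $a$ is also at home on $\sigma-2$ or $\sigma+2$, and the claim follows.

Since $\sigma'\equiv1$ or $\sigma'\equiv0$, we get $\sigma'=\sigma-1$, and this is the first inner single of $a$.
Therefore $t=\sigma'$.
As $t$ is free, $\sigma'\ne\tau$, so $\tau=1$ and $B=0$.
However, the home game of $a$ on $\sigma-2$ is broken: $b$ is away on $\sigma-3$, and the game of $b$ on $\sigma-1$ lies in another domino.
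\end{itemize}

\paragraph{Category (IV): $b$ is away on day $T-1$, $s_A(b)=1$, and $b$ starts with $HH$.}
By \eqref{eq:eta}, $a$ starts with $AA$ and ends with $AH$.
If $\tau=1$, reversing the days and exchanging the names $a,b$ leads to Category (II) or (III).
Otherwise the first game of $b$ is broken, so $B=1$ and $L(a)=0$.
Then $\tau\equiv1$ is the only inner single of $a$, whose phases are $1,0$, and $\sigma=\tau\pm1$.
The phases of $b$ are $3,2,1$, so $\sigma=\tau+1\equiv2$ is its last inner single.
On every free day some member has phase $1$, and (O2) holds for $a$.

\medskip
Every category leads to a contradiction, so $\eta(u)\ge5$.
\end{proof}

\subsection{Analyzing the Gap of the Independent Lower Bound}
Exactly $m$ teams are at home on each day, so $\sum_u\eta(u)=6m$.
Let $W$ be any set of super-teams.
Lemmas \ref{lem:onesided} and \ref{lem:main} give
$5\sum_{u\notin W}c(u)\ge15(m-|W|-2560)-6m$, and hence
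\begin{align}
\sum_{u\notin W}c(u)\ge\frac{9}{10}n-3|W|-O(1). \label{eq:general}
\end{align}

Next consider tournaments of super-game type.
If $u$ has an irregular interval between two regular pairs, then $\iota\ge\beta+1$, and Lemma \ref{lem:local} gives $c(u)\ge3$.
Otherwise its regular pairs are consecutive.
In that case there is a residue $q$ such that all its home pairs start on days congruent to $q$, and all its away pairs on days congruent to $q+2$.
Two such super-teams with the same $q$ cannot meet in a normal super-game.
Since only $o(n^2)$ pairs of super-teams fail to do so, each of the four residues occurs for $o(n)$ super-teams.
Therefore
\begin{align}
\sum_{u\notin W}c(u)\ge\frac32n-3|W|-o(n). \label{eq:super}
\end{align}

On the twin instance, $\LB=\Delta=n(n-2)$ and $d(X)=|X|$.
Taking $W=\emptyset$ and using \eqref{eq:cost} and \eqref{eq:deg}, we obtain our first theorem.

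\begin{theorem}\label{thm:gap}
For even $n$, every feasible tournament on the twin instance costs at least
\[
\left(1+\frac{9}{10n}-O\left(\frac1{n^2}\right)\right)\LB.
\]
Tournaments of super-game type cost at least $(1+(3/2-o(1))/n)\LB$ on this instance.
\end{theorem}

\subsection{Analyzing the Approximation Ratio of Row-Sum Algorithms}
We announce $M$ and the row sums, let the algorithm choose its tournament, and only then choose the distances.
The distances will make the edges of $X$ long, while keeping the teams clustered so that Lemma \ref{lem:cluster} applies.
The following lemma lets us keep the announced row sums.

\begin{lemma}\label{lem:regular}
Let $\Gamma$ be a simple graph on $k\ge8r$ vertices with maximum degree at most $r$.
There is a symmetric $k\times k$ matrix $z$ with entries in $[0,1]$, zero diagonal and all row sums $2r$, which equals $1$ on every edge of $\Gamma$.
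\end{lemma}

\begin{proof}
By K\H{o}nig's edge coloring theorem, the adjacency matrix of $\Gamma$ is a sum of $r$ partial permutation matrices.
Split each of them into two with at most $\lceil k/2\rceil$ ones each.
We extend these $2r$ matrices to permutation matrices one at a time, avoiding the diagonal and the current ones of the other matrices.
At each step, the unused rows and columns form a square submatrix of order at least $4r$ with at most $2r$ forbidden positions in each row and column.
An extension therefore exists by Hall's theorem.
If $Z$ is the sum of the resulting matrices, take $z=(Z+Z^{\top})/2$.
\end{proof}

Fix an odd multiple $\ell$ of $3$, and let $r=\ell^2$.
Let $k\ge8r$ be odd and $n=2k\ell$.
Then $n\equiv2\pmod4$, and $n/6$ is an odd integer.
Below, $k$ tends to infinity with $\ell$ fixed.
Put $\delta=1/n^2$.
We give the algorithm a perfect matching $M$ with edges of length $0$, and the row sums
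\begin{align}
D(i)=(n-2)\delta+2\ell(k-1+2r)\qquad(i=1,\ldots,n). \label{eq:rows}
\end{align}
It returns a tournament, which determines $X$.

Partition the super-teams into $k$ \emph{clusters} of $\ell$ super-teams each, so that at most $|X|/k$ edges of $X$ lie inside clusters.
Such a partition exists, because a random one puts a given edge inside a cluster with probability at most $1/k$.
Let $W$ be the set of super-teams of degree greater than $\ell$ in $X$.
Join two distinct clusters in a graph $\Gamma$ if some edge of $X$ with no end in $W$ runs between them.
The maximum degree of $\Gamma$ is at most $r$, so Lemma \ref{lem:regular} gives a matrix $z$.

Define the distance between two teams to be $0$ if they are partners, $\delta$ if they are in the same cluster but are not partners, and $1+z_{C,C'}+\delta$ if they are in distinct clusters $C,C'$.
The triangle inequality holds because $1\le1+z_{C,C'}\le2$.
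The matching $M$ is the unique minimum weight perfect matching, and the row sums are those in \eqref{eq:rows}.
Thus the algorithm returns the above tournament on this instance, and $\Delta=(1+o(1))n^2$.

The terms $\delta$ contribute at most $2$ to the cost of any tournament.
Without them, each cluster is a site with $2\ell$ teams.
Hence Lemma \ref{lem:cluster} gives
\begin{align}
\OPT\le\Delta+192k=\Delta+\frac{96}{\ell}n. \label{eq:opt}
\end{align}

Let $\gamma=9/10$ in general, and $\gamma=3/2$ if the outputs of the algorithm are of super-game type.
If $|X|\ge4n$, then $d(X)\ge(1-1/k)|X|\ge3n\ge2\gamma n$.
Suppose that $|X|<4n$, so that $|W|\le8n/\ell$.
The length of an edge of $X$ between two clusters is at least the number of its ends outside $W$.
By \eqref{eq:deg}, and by \eqref{eq:general} or \eqref{eq:super},
\[
d(X)\ge\sum_{u\notin W}2c(u)-\frac{2|X|}{k}\ge\left(2\gamma-\frac{48}{\ell}-o(1)\right)n.
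\]
In both cases, \eqref{eq:cost} and \eqref{eq:opt} show that the cost divided by $\OPT$ is at least
\[
1+\frac{2\gamma-144/\ell-o(1)}{n}.
\]
Since $\ell$ can be arbitrarily large, we obtain our second theorem.

\begin{theorem}\label{thm:rowsum}
For every row-sum algorithm and every $\varepsilon>0$, there are infinitely many $n\equiv2\pmod4$ with an instance of $n$ teams on which its output costs at least
\[
\left(1+\frac{9/5-\varepsilon}{n}\right)\OPT.
\]
If its outputs are of super-game type with respect to $M$, then $9/5$ can be replaced by $3$.
\end{theorem}

The factor of two between Theorems \ref{thm:gap} and \ref{thm:rowsum} is the largest possible, in the following sense.
Take any tournament whose cost on the twin instance is $\LB+g$, so that $|X|=g$.
Renumber the teams uniformly at random while preserving $M$, as in \cite{ZX3}.
The triangle inequality gives $d_{i,j}\le(D(i)+D(j))/n$, and the sum of these upper bounds over $X$ has mean $2g\Delta/n^2$.
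A numbering that minimizes this sum depends only on $M$ and the row sums.
By \eqref{eq:cost}, it yields a row-sum algorithm with ratio at most $1+2g/n^2$.

\subsection{Analyzing the Algorithm by Kanaya and Takazawa}
Let $n\equiv2\pmod8$ and $n\ge18$.
The algorithm of \cite{KT} numbers the teams so that the super-teams are $u_i=\{2i-1,2i\}$, and $u_m$ and $u_{m-1}$ have the smallest and second smallest value of $D(2i-1)+D(2i)$.
The numbering is otherwise arbitrary.
Thus
\begin{align}
D(n-1)+D(n)\le\frac2n\Delta,\qquad \sum_{i=n-3}^nD(i)\le\frac4n\Delta. \label{eq:hub}
\end{align}

We use the following result of \cite[Section 3.2, Tables 1--6]{KT}.
The cost of the output lies between $\Delta+d(F)$ and $\Delta+(n-2)d(M)+d(F)$, where $F$ is the multiset of extra travelings.
It consists of at most five copies of each edge of $M$ and the four groups in Table \ref{tab:extra}.

\begin{table}[ht]
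\centering
\caption{The extra travelings of \cite{KT} outside $M$, regrouped}
\label{tab:extra}
\medskip
\begin{tabular}{|c|l|}
\hline
$F_1$ & $\{j,n-3\},\{j,n-2\}$ for $3\le j\le n-6$; \ $\{1,n-2\},\{2,n-2\}$\\
\hline
$F_2$ & $\{j,n-1\},\{j,n\}$ for $3\le j\le n-6$ with $j\equiv0,3\pmod4$;\\
 & $\{j,n-1\}$ for $j=2,\,m-3,\,n-5,\,n-2$; \ $\{j,n\}$ for $j=1,\,m,\,n-4,\,n-3$\\
\hline
$F_3$ & $\{2i-2,2i-1\},\{2i-2,2i\}$ and two copies of $\{2i,2i+1\}$ for $i=3,5,\ldots,m-4$;\\
 & $\{2,3\},\{3,n-5\},\{n-6,n-5\},\{n-6,n-4\},\{2,n-4\}$; two copies of $\{1,n-4\}$\\
\hline
$F_4$ & (a) $\{4i-3,4i-1\},\{4i-2,4i\}$ for $1\le i\le(m-5)/4$;\\
 & \phantom{(a)} $\{m-4,m-2\},\{m-1,m+1\}$;\\
 & \phantom{(a)} $\{4i-1,4i+1\},\{4i,4i+2\}$ for $(m+3)/4\le i\le(m-3)/2$\\
 & (b) $\{4i-3,4i-1\},\{4i,4i+2\}$ for $1\le i\le(m-3)/2$; \ $\{2,n-5\}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Upper bound.}
Remove $\{2,n-4\}$ and one copy of $\{1,n-4\}$ from $F_3$.
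Bound their lengths by $d_{2,n-3}+d_{n-4,n-3}$ and $d_{1,n-1}+d_{n-4,n-1}$, respectively.
These four edges and the edges of $F_1$ and $F_2$ are all distinct, and each has an end in $\{n-3,\ldots,n\}$.
By \eqref{eq:hub}, their total length is at most $4\Delta/n$.

For the remaining edges, put $\rho_j=(d_{j,n-1}+d_{j,n})/2$.
The triangle inequality and \eqref{eq:hub} give
\[
d_{i,j}\le\rho_i+\rho_j,\qquad \rho_{2i}\le\rho_{2i-1}+d_{2i-1,2i},\qquad \sum_j\rho_j\le\frac\Delta n.
\]
Parts (a) and (b) of $F_4$ are matchings, so $d(F_4)\le2\Delta/n$.
In what remains of $F_3$, every team has degree at most two, except that teams $2i$ and $2i-1$ have degrees three and one for $i=3,5,\ldots,m-4$.
Its length is therefore at most $2\Delta/n+d(M)$.
Adding everything, the cost is at most
\[
\left(1+\frac8n\right)\Delta+(n+4)d(M)\le\left(1+\frac8n\right)\LB.
\]

\paragraph{A tight example.}
Let $n\equiv18\pmod{24}$.
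Place $m+3$ teams at one site and $m-3$ teams at another site at distance $1$.
Then $d(M)=0$ and $\Delta=2(m+3)(m-3)$.
The teams at the larger site have the smaller row sum, so $u_{m-1}$ and $u_m$ are located there.
The algorithm may number the super-teams at the smaller site as $u_2,u_4,\ldots,u_{m-3}$.
Their members are the teams $j\equiv0,3\pmod4$ with $3\le j\le n-6$.

With this numbering, each of $F_1,\ldots,F_4$ has exactly $2(m-3)$ edges between the two sites.
The cost is therefore
\[
\Delta+8(m-3)=\left(1+\frac{8}{n+6}\right)\Delta.
\]
Both $m+3$ and $m-3$ are multiples of six, and $n/6$ is odd.
Hence $\OPT\le\Delta+96$ by Lemma \ref{lem:cluster}.

\begin{theorem}\label{thm:kt}
For $n\equiv2\pmod8$ with $n\ge18$, the algorithm of Kanaya and Takazawa has approximation ratio at most $1+8/n$.
For every $n\equiv18\pmod{24}$, there are an instance with two sites and a numbering permitted by the algorithm for which the cost is at least $(1+8/n-O(1/n^2))\OPT$.
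\end{theorem}

\section{Conclusion}
We have bounded how far the constant in the ratio $1+9/n$ of \cite{KT} can be reduced.
A finer analysis gives $8$ for $n\equiv2\pmod8$ with $n\ge18$, and cannot give less.
A row-sum algorithm with other tournaments of super-game type cannot go below $3$, and one with arbitrary tournaments cannot go below $9/5$.
An algorithm that uses the whole distance matrix cannot be shown to go below $9/10$ by comparison with the independent lower bound.

We do not know whether the constants $3$, $9/5$ and $9/10$ are tight, and we have not tried to reduce the large additive constant in \eqref{eq:general}.
A natural next step is to determine the optimum of the twin instance up to $o(n)$.
Our proof counts the defects of each super-team, but does not use the fact that they must be paired, by actual trips, with defects of other super-teams on the same or adjacent days.
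This constraint may lead to a larger lower bound.

\end{document}
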